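# Direct Data-Driven Discounted LQR: A Short Proof of a Corrected Stability Theorem for the Multiplicative-Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esmzad and Modares proposed a semidefinite program that computes a discounted linear quadratic regulator (LQR) from noisy data. Their main theorem asserts mean-square stability under a lower bound on the discount factor. We show that the theorem is false as stated, both for the plant and for the multiplicative-noise model used in the design. We then replace one scalar constraint by a linear matrix inequality, keeping the variables, the objective and the bound on the discount factor. For the corrected program and the multiplicative-noise model, with its noise redrawn at each step, the conclusions follow in a few lines from one moment identity. No such guarantee holds for the plant without further hypotheses. We also obtain their bound on the gap between the data-based and model-based value matrices, under a weaker smallness condition, from the triangle inequality in place of a fixed-point argument.

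**Key words:** Data-driven LQR, multiplicative noise, mean-square stability, suboptimality gap.

## 1 Introduction

A controller can be computed from data indirectly, by identifying a model first, or directly, by expressing the closed loop through the recorded trajectory. De Persis and Tesi [2] used the direct route to write the linear quadratic regulator (LQR) problem as a single semidefinite program (SDP). For noisy data, regularized versions were developed in [3,4]. Zeng, Bako and Ozay [5] showed that the basic program and a regularized version from [3] can fit the noise and return gains equal or close to zero.

Esmzad and Modares [1] avoid tuning a regularizer by modeling the unmeasured noise in the data as multiplicative noise. Their main result, [1, Theorem 1], says that an SDP solves the resulting robust LQR problem and gives a mean-square stable (MSS) closed loop, provided that the discount factor satisfies a lower bound. Theirs is the only proof known to us. It uses a model-based Bellman lemma, an expansion of the noise term into one matrix per noise entry, a discounted Lyapunov lemma, and a Riccati theorem from [8]. It also contains a trace inequality used in the wrong direction, which reappears in [6, Theorem 2]. The later work [7] takes a different route and bounds the realized noise with high probability.

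The aim of this paper is a simpler proof. The statement in [1] cannot be proved as it stands, because it is false, so we correct it first. The results are as follows.

- **Corrected theorem.** After one constraint is replaced, the SDP solves the robust LQR problem of [1] exactly. Under the original bound on the discount factor, the multiplicative-noise model with independently redrawn noise is MSS (Theorem 1). For scalar states the program is unchanged.
- **Original program.** Its stability conclusion holds for this model if the multiplicative noise is reduced by an explicit factor (Corollary 1).
- **Suboptimality gap.** The bound on the value matrices in [1, Theorem 2] holds for nonsingular maximizers of both programs, with smaller constants and a weaker smallness condition (Theorem 2).
- **Counterexamples.** The original program can meet all hypotheses while the model is not MSS (Proposition 1). Either program can meet them while the plant is not stabilized (Proposition 2).

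The proof of Theorem 1 needs only a Schur complement, the Cauchy–Schwarz inequality and a geometric series. Several of its ingredients are known. The Schur complement step, the expectation of the noise term and the bound on the discount factor are from [1]; see [10] for related conditions on that factor. The Lyapunov argument for multiplicative noise is classical [9], and is written out here in full. Expressing the trace of an inverse by a linear matrix inequality (LMI) is a standard device [12]. Outside that proof, Lemma 3 uses one step of policy improvement, as in [11], and Proposition 2 adapts the idea of [5].

Sections 2 and 3 set up the model-based and data-based problems. Section 4 proves the main theorem and Section 5 treats the gap. Section 6 gives the counterexamples and Section 7 concludes.

**Notations and Definitions.** The symbols $\preceq$ and $\prec$ refer to the semidefinite order on symmetric matrices. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\rho$ for the spectral radius, $\dagger$ for the pseudoinverse, $\otimes$ for the Kronecker product, and $\operatorname{vec}$ for the stacking of columns. Equation numbers cited from [1] refer to its arXiv version.

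**Definition 1** (as in [1]). A closed-loop system is MSS if $\mathbb E[x_k]\to0$ and $\mathbb E[x_kx_k^\top]$ converges to some $\Sigma_\infty\succ0$. The policy is then admissible for that system.

## 2 Model-Based LQR Formulation

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m, \tag{1}$$
and a policy $u_k=Kx_k$ has the cost
$$\sum_{k\ge0}\gamma^k\,\mathbb E\big[x_k^\top Qx_k+u_k^\top Ru_k\big]. \tag{2}$$

**Assumption 1.** The $w_k$ are independent with law $\mathcal N(0,W)$, and $x_0$ is deterministic. Moreover $W,Q,R\succ0$ and $0<\gamma<1$.

This assumption is in force throughout. In [1] it is also assumed that $W$ is diagonal, $(A,B)$ is stabilizable and $(A,\sqrt Q)$ is detectable. Section 4 does not need these conditions, and the counterexamples satisfy them.

For a symmetric matrix $Z$, put
$$V(Z)=x_0^\top Zx_0+\frac{\gamma}{1-\gamma}\operatorname{Tr}(ZW). \tag{3}$$
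For a stabilizable plant, the classical optimal cost is $V(P^*)$, where $P^*\succ0$ and $K^*$ solve
$$
\begin{aligned}
P^*&=Q+K^{*\top}RK^*+\gamma A_*^\top P^*A_*,\qquad A_*=A+BK^*,\\
K^*&=-\gamma(R+\gamma B^\top P^*B)^{-1}B^\top P^*A.
\end{aligned}\tag{4}
$$
Only the equations (4) are used below, and only in Section 5.

## 3 Data-Based LQR Formulation

### 3.1 The closed-loop model

An experiment of length $N$ gives
$$U_0=[u_0\ \cdots\ u_{N-1}],\quad X_0=[x_0\ \cdots\ x_{N-1}],\quad X_1=[x_1\ \cdots\ x_N].$$
These satisfy $X_1=AX_0+BU_0+\Omega_0$, where $\Omega_0=[w_0\ \cdots\ w_{N-1}]$ is not measured. Let $D_0=[U_0^\top\ X_0^\top]^\top$, which [1] assumes to have full row rank. If $G\in\mathbb R^{N\times n}$ satisfies $X_0G=I$ and $K=U_0G$, then
$$A+BK=(X_1-\Omega_0)G. \tag{5}$$

The design in [1] holds the data and $G$ fixed and treats $\Omega_0$ in (5) as multiplicative noise. This gives the system
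$$x_{k+1}=(X_1-\Xi_k)Gx_k+w_k, \tag{6}$$
which we call the *model*. The columns of the $n\times N$ matrices $\Xi_k$ and the vectors $w_k$ are all independent with law $\mathcal N(0,W)$. Let $J(G)$ be the cost (2) along (6), with $u_k=U_0Gx_k$.

**Remark 1.** Redrawing $\Xi_k$ at each step is the setting of the result of [8] that [1] invokes. If a single $\Xi$ were drawn and kept, (6) would never be MSS. Indeed, $G$ has full column rank, so $M=(X_1-\Xi)G$ is a nondegenerate Gaussian matrix and $\rho(M)>1$ with positive probability. Then $\mathbb E\|x_{k+1}\|^2\ge\lambda_{\min}(W)\,\mathbb E[\rho(M)^{2k}]\to\infty$.

### 3.2 Problem statement

For symmetric $Z$, define
$$
\begin{aligned}
S_G&=Q+(U_0G)^\top R\,(U_0G),\\
\mathcal L_G(Z)&=(X_1G)^\top Z\,(X_1G)+\operatorname{Tr}(ZW)\,G^\top G.
\end{aligned}\tag{7}
$$
The map $\mathcal L_G$ is linear and preserves the order $\preceq$. The robust LQR problem of [1, Eqs. (43)–(47)] is the following.

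**Problem 1.** Minimize $\operatorname{Tr}(PW)$ over $P\succ0$ and $G$, subject to $X_0G=I$ and the Bellman inequality
$$S_G+\gamma\mathcal L_G(P)\preceq P. \tag{8}$$

## 4 MSS Direct Data-Driven LQR

### 4.1 The main theorem

Both the cost and the stability of the model can be read from one identity.

**Lemma 1.** Along (6), for every symmetric $Z$,
$$\mathbb E[x_k^\top Zx_k]=x_0^\top\mathcal L_G^k(Z)\,x_0+\sum_{j=0}^{k-1}\operatorname{Tr}\big(\mathcal L_G^j(Z)W\big). \tag{9}$$
Hence $J(G)=V(P_G)$ if the series $P_G=\sum_{k\ge0}\gamma^k\mathcal L_G^k(S_G)$ converges, and $J(G)=\infty$ otherwise.

**Proof.** The columns of $\Xi_k$ are independent and centered, so $\mathbb E[\Xi_k^\top Z\,\Xi_k]=\operatorname{Tr}(ZW)I$. Therefore
$$\mathbb E[x_{k+1}^\top Zx_{k+1}]=\mathbb E[x_k^\top\mathcal L_G(Z)x_k]+\operatorname{Tr}(ZW),$$
and (9) follows by induction. For the cost, take $Z=S_G$, multiply by $\gamma^k$ and sum the nonnegative terms, using $W\succ0$ in the divergent case. ∎

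The SDP of [1, Eq. (41)] maximizes $\alpha$ over $F\in\mathbb R^{N\times n}$, symmetric $Y$ and $\alpha>0$, subject to
$$
X_0F=Y,\qquad
\begin{bmatrix}
-Y&Y&(U_0F)^\top&(X_1F)^\top&F^\top\\
*&-Q^{-1}&0&0&0\\
*&*&-R^{-1}&0&0\\
*&*&*&-Y/\gamma&0\\
*&*&*&*&-(\alpha/\gamma)I
\end{bmatrix}\preceq0, \tag{10}
$$
and
$$\operatorname{Tr}(W^{-1}Y)\ge\alpha n^2. \tag{11}$$
We call this the *original program*. The *corrected program* replaces (11) by the $n^2\times n^2$ LMI
$$I_n\otimes Y\succeq\alpha\,vv^\top,\qquad v=\operatorname{vec}(W^{1/2}). \tag{12}$$
Whenever $Y\succ0$, we write $P=Y^{-1}$, $G=FP$ and $K=U_0G$.

**Lemma 2.** Let $\alpha>0$.

(a) Constraint (12) holds if and only if $Y\succ0$ and $\alpha\operatorname{Tr}(PW)\le1$. It implies (11), and the two coincide when $n=1$.

(b) If $Y\succ0$, then (10) is equivalent to $X_0G=I$ together with
$$S_G+\gamma(X_1G)^\top P(X_1G)+\frac\gamma\alpha\,G^\top G\preceq P. \tag{13}$$

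**Proof.** (a) Tested on $\operatorname{vec}(Z)$, constraint (12) reads
$$\operatorname{Tr}(Z^\top YZ)\ge\alpha\big[\operatorname{Tr}(Z^\top W^{1/2})\big]^2\qquad\text{for all }Z\in\mathbb R^{n\times n}.$$
The choices $Z=yy^\top$ with $y\ne0$ give $Y\succ0$. Then $Z=PW^{1/2}$ gives $\alpha\operatorname{Tr}(PW)\le1$. The converse follows from the Cauchy–Schwarz inequality
$$\big[\operatorname{Tr}(Z^\top W^{1/2})\big]^2\le\operatorname{Tr}(Z^\top YZ)\operatorname{Tr}(PW).$$
The choice $Z=W^{-1/2}$ gives (11). For $n=1$, both constraints say $Y\ge\alpha W$.

(b) Take the Schur complement of the last four diagonal blocks in (10), and multiply by $P$ on both sides. ∎

**Theorem 1.** Let $(F,Y,\alpha)$ be feasible for the corrected program. Then $Y\succ0$, and the following hold.

(i) The pair $(G,P)$ is feasible for Problem 1, and $J(G)\le V(P)$. The triple is a maximizer if and only if $(G,P)$ solves Problem 1 and $\alpha=1/\operatorname{Tr}(PW)$.

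(ii) If the condition [1, Eq. (42)] holds, namely
$$\gamma>1-\frac{\lambda_{\min}(S_G)}{\lambda_{\max}(\mathcal L_G(P))}, \tag{14}$$
then the model (6) is MSS, so $u_k=U_0Gx_k$ is admissible for it.

**Proof.** (i) By Lemma 2, $Y\succ0$ and $\operatorname{Tr}(PW)\le1/\alpha$, so (13) implies (8). Conversely, every feasible pair of Problem 1 comes from the feasible triple $(GP^{-1},P^{-1},1/\operatorname{Tr}(PW))$. Thus maximizing $\alpha$ amounts to minimizing $\operatorname{Tr}(PW)$. Iterating (8) gives $\sum_{j<k}\gamma^j\mathcal L_G^j(S_G)\preceq P$ for all $k$, so $J(G)\le V(P)$ by Lemma 1.

(ii) Condition (14) gives $(1-\gamma)\mathcal L_G(P)\prec S_G$. Together with (8),
$$\mathcal L_G(P)\prec S_G+\gamma\mathcal L_G(P)\preceq P.$$
Hence $\mathcal L_G(P)\preceq rP$ for some $r\in(0,1)$. Any symmetric $Z$ lies between $\pm cP$ for some $c>0$, so $\mathcal L_G^k(Z)$ lies between $\pm cr^kP$. Thus (9) converges for every $Z$, which means that $\mathbb E[x_kx_k^\top]$ has a limit $\Sigma_\infty$. The term $j=0$ in (9), with $Z\succeq0$, shows that $\Sigma_\infty\succeq W\succ0$. Finally $(X_1G)^\top P(X_1G)\preceq rP$, so $\mathbb E[x_k]=(X_1G)^kx_0\to0$. ∎

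### 4.2 Consequences

The same argument gives a guarantee for the original program.

**Corollary 1.** Let $(F,Y,\alpha)$ be feasible for the original program, with $Y\succ0$, and let (14) hold. Put $\kappa=\max\{1,\alpha\operatorname{Tr}(PW)\}$. Then (6), with $\Xi_k$ replaced by $\Xi_k/\sqrt\kappa$, is MSS. In particular, (6) itself is MSS if $\alpha\operatorname{Tr}(PW)\le1$, which always holds when $n=1$.

**Proof.** For the rescaled system, (9) holds with the map $\mathcal L'$ obtained by dividing the trace term in (7) by $\kappa$. Inequality (13) gives $S_G+\gamma\mathcal L'(P)\preceq P$. Since $\mathcal L'(P)\preceq\mathcal L_G(P)$, condition (14) gives $(1-\gamma)\mathcal L'(P)\prec S_G$. The proof of Theorem 1(ii) now applies to $\mathcal L'$. ∎

We next describe the maximizers. For $Y\succ0$, constraints (11) and (12) both have the form $\alpha\le\phi(P)$, with
$$\phi(P)=\frac{\operatorname{Tr}(W^{-1}P^{-1})}{n^2}\qquad\text{and}\qquad\phi(P)=\frac1{\operatorname{Tr}(PW)},$$
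respectively. Both functions are strictly decreasing, in the sense that $0\prec\hat P\preceq P$ and $\hat P\ne P$ imply $\phi(\hat P)>\phi(P)$. By Lemma 2(a), both satisfy $\phi(P)\ge1/\operatorname{Tr}(PW)$.

**Lemma 3.** Let $(F,Y,\alpha)$, with $Y\succ0$, be a maximizer of either program, and put
$$H=U_0^\top RU_0+\gamma X_1^\top PX_1+(\gamma/\alpha)I.$$
Then $\alpha=\phi(P)$, and
$$P=Q+G^\top HG\preceq Q+\tilde G^\top H\tilde G\qquad\text{whenever }X_0\tilde G=I. \tag{15}$$

**Proof.** The matrix $X_0$ has full row rank because $X_0G=I$. Let $\hat G=H^{-1}X_0^\top(X_0H^{-1}X_0^\top)^{-1}$, so that $X_0\hat G=I$. If $X_0\tilde G=I$, then $\hat G^\top H(\tilde G-\hat G)=0$, and hence $\hat G^\top H\hat G\preceq\tilde G^\top H\tilde G$. With (13), this gives
$$\hat P:=Q+\hat G^\top H\hat G\preceq Q+G^\top HG\preceq P,\qquad\hat\alpha:=\phi(\hat P)\ge\phi(P)\ge\alpha.$$
Replacing $(P,\alpha)$ by $(\hat P,\hat\alpha)$ does not increase $H$. So $(\hat G,\hat P,\hat\alpha)$ satisfies (13) and defines a feasible point. Maximality forces $\phi(\hat P)=\phi(P)=\alpha$, and therefore $\hat P=P$. ∎

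**Corollary 2.** If the corrected program is feasible, it has a maximizer. Every maximizer satisfies $J(G)=V(P)\le J(\tilde G)$ for every $x_0$ and every $\tilde G$ with $X_0\tilde G=I$.

**Proof.** Feasible pairs of Problem 1 satisfy $P\succeq Q$ and $\gamma\operatorname{Tr}(QW)G^\top G\preceq P$. The sublevel sets of that problem are therefore compact, and Theorem 1(i) gives a maximizer.

At a maximizer, (15) reads $P\preceq S_{\tilde G}+\gamma\mathcal L_{\tilde G}(P)$. If $J(\tilde G)<\infty$, iteration gives $P\preceq P_{\tilde G}+\gamma^k\mathcal L_{\tilde G}^k(P)$. The last term tends to zero, because $P\preceq cS_{\tilde G}$ for some $c$ and the series $P_{\tilde G}$ converges. Thus $V(P)\le J(\tilde G)$. For $\tilde G=G$, Theorem 1(i) gives equality. ∎

**Remark 2.** The proof in [1] needs $\alpha\operatorname{Tr}(PW)\le1$ but imposes only its consequence (11). By Lemma 3, a maximizer of the original program with $Y\succ0$ has
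$$\alpha\operatorname{Tr}(PW)=\frac{\operatorname{Tr}(PW)\operatorname{Tr}\big((PW)^{-1}\big)}{n^2}\ge1.$$
Equality holds only when $PW$ is a multiple of the identity. In every other case the needed inequality fails.

## 5 Suboptimality Gap

Let $D_0$ have full row rank and let $(P^*,K^*)$ solve (4). As in [1], put $\Theta=[A\ B]$ and $\mathrm{SNR}^{-1}=\|\Omega_0\|\,\|D_0^\dagger\|$. Define
$$
\begin{aligned}
a&=\|G\|^2\|U_0\|^2\|R\|+\gamma\|A\|\,\|P^*\|\,\|A_*\|,\\
b&=\gamma\|G\|^2\Big(2\|D_0\|^2\big(\|\Theta\|^2+\mathrm{SNR}^{-2}\big)+\operatorname{Tr}W\Big).
\end{aligned}
$$
In this notation, the bound of [1, Theorem 2] is $\|P-P^*\|\le\delta_1/(1-d)$ for $d<1$, where
$$\delta_1=\bar\tau\,(a+b\|P^*\|),\qquad d=\bar\tau\,(b+\gamma\|A_*\|^2).$$
Here $\bar\tau=(1-q^2)^{-1}\sup_{k\ge0}q^{-k}\|\gamma^{k/2}A_*^k\|$ for a suitable $q\in(0,1)$. The term $k=0$ shows that $\bar\tau>1$.

**Theorem 2.** In this setting, let $(F,Y,\alpha)$, with $Y\succ0$, be a maximizer of either program. If $b<1$, then
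$$\|P-P^*\|\le\frac{a+b\|P^*\|}{1-b} \tag{16}$$
and
$$V(P)-V(P^*)\le\|P-P^*\|\Big(\|x_0\|^2+\frac{\gamma}{1-\gamma}\operatorname{Tr}W\Big). \tag{17}$$
In particular, $d<1$ implies $\|P-P^*\|\le\delta_1/(1-d)$.

**Proof.** Since $\|D_0\|\,\|D_0^\dagger\|\ge1$, we have $\|X_1\|\le\|D_0\|(\|\Theta\|+\mathrm{SNR}^{-1})$. Lemma 3 gives $P-Q=G^\top HG$ and $1/\alpha\le\operatorname{Tr}(PW)\le\|P\|\operatorname{Tr}W$. Hence
$$\|P-Q\|\le\|G\|^2\|U_0\|^2\|R\|+b\|P\|.$$
The second line of (4) says $RK^*=-\gamma B^\top P^*A_*$, so the first becomes $P^*-Q=\gamma A^\top P^*A_*$. The triangle inequality now gives
$$\|P-P^*\|\le a+b\|P\|\le a+b\|P^*\|+b\|P-P^*\|,$$
which is (16). Inequality (17) follows from (3). The last assertion holds because $b\le d$ and $a+b\|P^*\|\le\delta_1$. ∎

**Remark 3.** The proof in [1] follows [13]: it inverts a Lyapunov operator and constructs a contraction. Neither step is needed. Theorem 2 contains [1, Theorem 2] when the data-driven cost there is read as $V(P)$. For the corrected program, $V(P)$ is the cost of the model, by Corollary 2. In general it is not the cost of $K$ on the plant.

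## 6 Counterexamples

Theorem 1 departs from [1] in two ways: it uses (12), and its conclusion concerns the model only. The following examples show that it fails if either change is undone.

### 6.1 The original program need not stabilize the model

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and take
$$A=\operatorname{diag}(0,2),\qquad B=e_2,\qquad Q=W=I,\qquad R=1.$$
The initial state $4e_1$, inputs $0,1,0$ and noise values $0,0,-2e_2$ produce
$$U_0=\begin{bmatrix}0&1&0\end{bmatrix},\quad X_0=\begin{bmatrix}4&0&0\\0&0&1\end{bmatrix},\quad X_1=\begin{bmatrix}0&0&0\\0&1&0\end{bmatrix}. \tag{18}$$
The plant is stabilizable and $D_0$ is invertible, so all assumptions of [1] hold.

**Proposition 1.** Fix $\gamma\in[0.84,1)$. For the data (18), the original program has a unique maximizer. It satisfies $Y\succ0$ and (14), but neither the model (6) nor the plant (1) is MSS under its gain. With the same initial state and inputs, this failure occurs with positive probability.

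**Proof.** The equation $X_0G=I$ says that the rows of $G$ are $e_1^\top/4$, $K$ and $e_2^\top$. Thus
$$X_1G=e_2K,\qquad G^\top G=\Lambda+K^\top K,\qquad\Lambda=\operatorname{diag}(1/16,\,1).$$
Put $t=1/\alpha$. For $Y\succ0$, constraints (13) and (11) become
$$P\succeq I+\gamma t\Lambda+(1+\gamma P_{22}+\gamma t)K^\top K,\qquad t\operatorname{Tr}(P^{-1})\ge4.$$
They imply
$$4\le t\operatorname{Tr}(P^{-1})\le f(t):=\frac{t}{1+\gamma t/16}+\frac{t}{1+\gamma t}.$$
The function $f$ is strictly increasing, with $f(0)=0$ and $f(4)>16/5+4/5=4$. So $f(t_*)=4$ for a unique $t_*\in(0,4)$, and $t\ge t_*$. Equality forces
$$K=0,\qquad P=I+\gamma t_*\Lambda,$$
and this point is feasible. It is therefore the unique maximizer among points with $Y\succ0$. Any other feasible point has $Y\succeq0$, so its midpoint with this one has $Y\succ0$. By convexity, no other feasible point is as good.

At the maximizer, $S_G=I$, $\mathcal L_G(P)=\operatorname{Tr}(P)\Lambda$ and $\operatorname{Tr}P<2+17/4=25/4$. The right side of (14) is thus less than $1-4/25=0.84$, and (14) holds.

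However, $\rho(A+BK)=2$, so the plant is not MSS. For the model, put $\mu=\operatorname{Tr}(G^\top G)=17/16$. By (7), $\mathcal L_G(G^\top G)\succeq\mu\,G^\top G$. Then (9) gives
$$\mathbb E\|Gx_k\|^2\ge\mu+\mu^2+\dots+\mu^k\to\infty.$$

For the last claim, let perturbed data tend to (18). With $\alpha=0$ allowed, the feasible sets are closed and uniformly bounded, since the constraints give $0\preceq Y\preceq I$, $\alpha\le1/2$ and $\|F\|^2\le\alpha/\gamma$. Let $(G,P,\alpha)$ be the maximizer above and fix $c>1$. For all data close enough to (18), the point $(G(X_0G)^{-1},cP,\alpha/c)$ is feasible: (11) is unchanged, and (13) has slack $(c-1)I$ in the limit.

Hence maximizers exist for nearby data, and all their limit points maximize the program for (18). By uniqueness, they converge to the point found above. The strict inequalities $Y\succ0$, (14), $\mu>1$ and $\rho(A+BK)>1$ therefore persist near (18). Since $(x_1,x_2,x_3)$ has a positive density, they hold with positive probability. ∎

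### 6.2 Neither program need stabilize the plant

The next example is scalar, so the two programs coincide. It uses the observation of [5] that $G$ can use the recorded noise to cancel the dynamics.

**Proposition 2.** Let $n=m=1$, $|A|>1$ and $B\ne0$. Collect the data from one trajectory, with independent $\mathcal N(0,1)$ inputs that are independent of the noise. Almost surely, for all large $N$, the matrix $D_0$ has full row rank, a maximizer exists, and every maximizer satisfies both (14) and $|A+BK|>1$.

**Proof.** Let $E$ have the rows $X_0,U_0,\Omega_0$, and let $s_N=\lambda_{\min}(EE^\top)$. We first show that $s_N\to\infty$ almost surely. For $y_k=\xi x_k+\eta u_k+\zeta w_k$, we have $y_{k+1}-Ay_k=\theta^\top z_k$, where
$$z_k=(u_k,w_k,u_{k+1},w_{k+1})^\top,\qquad\theta=(B\xi-A\eta,\ \xi-A\zeta,\ \eta,\ \zeta)^\top.$$
By the Cauchy–Schwarz inequality,
$$(1+A^2)\sum_{k<N}y_k^2\ \ge\ \theta^\top\Big(\sum_{k\le N-2,\ k\text{ even}}z_kz_k^\top\Big)\theta.$$
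The linear map $(\xi,\eta,\zeta)\mapsto\theta$ is injective. The $z_k$ with even $k$ are independent and identically distributed, with positive definite covariance. The strong law of large numbers gives $s_N\to\infty$. In particular, $E$ and $D_0$ have full row rank for large $N$.

Now put $G_0=E^\dagger(1,0,-A)^\top$. Then
$$X_0G_0=1,\qquad U_0G_0=X_1G_0=0,\qquad\|G_0\|^2\le\frac{1+A^2}{s_N}\to0.$$
For large $N$, the pair formed by $G_0$ and $P_0=Q/(1-\gamma W\|G_0\|^2)$ is feasible for Problem 1. By Theorem 1(i) and Corollary 2, a maximizer exists and every maximizer has $P\le P_0$. Inequality (8) then gives
$$RK^2+\gamma\mathcal L_G(P)\le P_0-Q\to0.$$
Thus $\mathcal L_G(P)\to0$, which yields (14) for large $N$ because $S_G\ge Q$. Also $K\to0$, so $|A+BK|\to|A|>1$. ∎

**Remark 4.** The matrix $G$ is computed from data that contain $\Omega_0$, whereas (6) uses noise independent of $G$. A guarantee for the plant therefore needs a further hypothesis. For example, with $r$ as in the proof of Theorem 1(ii), the condition $\|P^{1/2}\Omega_0GP^{-1/2}\|<1-\sqrt r$ gives $\rho(A+BK)<1$, by (5) and the triangle inequality. Conditions on the realized noise are studied in [3,7].

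## 7 Conclusion

The main theorem of [1] is false as stated. Its trace constraint tests the LMI (12) on a single vector, and stability of the model does not pass to the plant. Once the whole LMI is imposed, the program is equivalent to the robust LQR problem. Under the bound (14) on the discount factor, mean-square stability of the model (6) then follows from one moment identity and a geometric series. For nonsingular maximizers of either program, the bound on the value matrices follows from the triangle inequality whenever $b<1$.

## References

[1] R. Esmzad and H. Modares. Direct data-driven discounted infinite horizon linear quadratic regulator with robustness guarantees. arXiv:2409.10703, 2024.

[2] C. De Persis and P. Tesi. Formulas for data-driven control: Stabilization, optimality, and robustness. *IEEE Transactions on Automatic Control*, 65(3):909–924, 2020.

[3] C. De Persis and P. Tesi. Low-complexity learning of linear quadratic regulators from noisy data. *Automatica*, 128:109548, 2021.

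[4] F. Dörfler, P. Tesi and C. De Persis. On the certainty-equivalence approach to direct data-driven LQR design. *IEEE Transactions on Automatic Control*, 68(12):7989–7996, 2023.

[5] X. Zeng, L. Bako and N. Ozay. Noise sensitivity of the semidefinite programs for direct data-driven LQR. arXiv:2412.19705.

[6] R. Esmzad, G. S. Sankar, T. Han and H. Modares. Direct data driven control using noisy measurements. arXiv:2505.06407, 2025.

[7] A. Modares, T. Charalambous and H. Modares. Data-driven stochastic LQR control with probabilistic guarantees and uncertainty refinement. arXiv:2611.05533, 2026.

[8] P. Coppens, M. Schuurmans and P. Patrinos. Data-driven distributionally robust LQR with multiplicative noise. In *Learning for Dynamics and Control*, PMLR 120, 2020. arXiv:1912.09990.

[9] T. Morozan. Stabilization of some stochastic discrete-time control systems. *Stochastic Analysis and Applications*, 1(1):89–116, 1983.

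[10] J. Lai, J. Xiong and Z. Shu. Model-free optimal control of discrete-time systems with additive and multiplicative noises. *Automatica*, 147:110685, 2023.

[11] G. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Transactions on Automatic Control*, 16(4):382–384, 1971.

[12] S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[13] H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. In *Advances in Neural Information Processing Systems 32*, 2019.
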